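# What a Constant Batch Size Costs Stochastic Frank-Wolfe over Nuclear-norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant batch size $m$, Stochastic Frank-Wolfe (SFW) and its asynchronous version SFW-asyn stall at an error floor, for which the known bound is $O(m^{-1/2})$. We show that on the nuclear-norm ball, under quadratic growth, the worst-case floor is $\Theta(m^{-2/3})$. The leading term is dimension-free, does not depend on the delay, and is tight in the rank, the curvature and the noise level. Gaussian matrix sensing attains the exponent. For isotropic noise in high dimension we also identify the limit point: the method solves the original problem on a smaller ball. For matrix sensing, enlarging the radius cancels this bias above a sharp critical batch size.

## 1 Introduction

We consider the problem

$$\min_{\|X\|_*\le\theta} F(X)=\mathbb E_i f_i(X), \tag{1}$$

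where $F$ is a smooth convex function of $X\in\mathbb R^{D_1\times D_2}$, and $i$ is drawn from a dataset or a population.

Zhuo, Lei, Dimakis and Caramanis [2019] solve (1) on a cluster with SFW-asyn. Each worker computes a mini-batch gradient, sends its top singular pair, and discards the gradient. Messages are therefore short, but the singular pair is a biased estimate, and averaging more updates does not remove the bias. For batch size $m$ and delay $\tau$, their Theorem 4 bounds the error after $k$ updates by

$$O(\tau LD^2/k)+GD/\sqrt m,$$

where $L$ is the smoothness constant, $D$ the diameter and $G^2$ the gradient variance. Their experiments cap the batch size, so the second term eventually dominates the guarantee.

That term uses nothing about the ball except its diameter. We ask two questions.

*(1) How large is the error floor on the nuclear-norm ball?*

*(2) Which point does the method approach, and can we correct it without changing the messages?*

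### Our contributions.

Under quadratic growth with constant $\mu$, we bound the floor by $O((rs^4/\mu)^{1/3})+O(1/m)$. Here $r$ is the rank of the solution, and $s\le G/\sqrt m$ is the spectral size of the mini-batch noise. The noise need only have second moments. Strict complementarity improves the floor to $O(1/m)$ (Theorem 1).

We prove a lower bound that matches in $r$, $s$ and $\mu$ (Theorem 2). The exponent $2/3$ is also exact for the streaming version of the matrix sensing experiment of Zhuo et al., and a positive floor remains even without observation noise (Theorem 3).

For isotropic noise in high dimension, we show that the batch size acts only by shrinking the radius (Theorem 4). For matrix sensing, one scalar equation then gives the limit point and the radius that corrects it (Corollary 1).

### Related work.

**Stochastic and inexact Frank-Wolfe.** Hazan and Luo [2016] analyze SFW with quadratically growing batches, and Freund and Grigas [2016] treat inexact gradients. Both bounds are linear in the gradient error. Xiao et al. [2020] improve on this under interpolation-like conditions, which make the noise vanish at the solution. Without such conditions, we know of no earlier bound below $m^{-1/2}$ for SFW on this ball.

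Methods that accumulate a gradient estimate converge with constant batches [Mokhtari et al., 2020; Négiar et al., 2020]. That estimate is in general a full-rank matrix, which SFW-asyn is designed never to share. Our results concern the memoryless method.

**Faster rates with exact gradients.** Wirth et al. [2023] accelerate open-loop Frank-Wolfe under several geometric conditions. Closest to our technique, Garber [2016] obtains the rate $k^{-4/3}$ for a modified method on the spectrahedron. His Lemma 4 matches the rank-one decompositions of nearby matrices, leaving some mass unmatched. Our Lemma 3 is a mean-square relative of it for the nuclear-norm ball, and we use it to control noise in the unmodified method.

**Noise as regularization.** A randomly perturbed linear optimization is, on average, a regularized one [Hofbauer and Sandholm, 2002; Berthet et al., 2020]. Dubois-Taine et al. [2022] inject such noise to parallelize Frank-Wolfe, and note that their analysis does not cover iterate-dependent gradient noise. The threshold in Corollary 1 comes from the spiked-matrix transition of Baik et al. [2005].

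## 2 Preliminary

### 2.1 Frank-Wolfe method

Starting from a fixed feasible $X_0$, the $t$-th accepted update is

$$U_t\in\arg\min_{\|U\|_*\le\theta}\langle g_t,U\rangle,\qquad X_t=(1-\eta_t)X_{t-1}+\eta_tU_t,\qquad \eta_t=\frac2{t+1}.$$

The minimizer is always taken in the form $\theta uv^T$ with unit vectors $u,v$.

### 2.2 Computational Model

The matrix $g_t$ is the average of $m$ stochastic gradients at a possibly stale iterate $X_{t'}$. With $n=\tau+1$, the delay tolerance means $\max(0,t-n)\le t'\le t-1$. Ordinary SFW is the case $n=1$.

All sampled indices are i.i.d. As in Zhuo et al., the delays are independent of the samples. We condition on the delays and treat them as a fixed, arbitrary schedule.

### 2.3 Notation

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm and $\sigma_j(\cdot)$ for singular values. Let $X^*$ solve (1), and put $F^*=F(X^*)$ and $h_k=\mathbb E F(X_k)-F^*$. Let $N(X)$ be a mini-batch gradient at $X$ minus $\nabla F(X)$.

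We normalize $\theta=1$, except in Section 4.2, Lemma 1 and Appendix C.

**Assumption 1.** On the ball, $F$ is convex and $L$-smooth in the Frobenius norm, and
$$F(X)-F^*\ge\tfrac\mu2\|X-X^*\|_F^2 .$$

**Assumption 2.** For feasible $X$, with the same batch used at both points,
$$\mathbb E\|N(X^*)\|^2\le s^2,\qquad \mathbb E\|N(X)-N(X^*)\|^2\le \ell^2\|X-X^*\|_F^2 .$$

If the $\nabla f_i$ have variance at most $G^2$ and are $\bar L$-Lipschitz in mean square, we may take $s=G/\sqrt m$ and $\ell=\bar L/\sqrt m$.

When $\|X^*\|_*=1$, let $X^*=P\Lambda Q^T$ be its thin SVD, $r$ its rank, and $\lambda=\sigma_r(X^*)$. Define the affine function $\gamma(X)=1-\langle PQ^T,X\rangle$. For feasible $X$ and unit vectors $u,v$,

$$0\le\gamma(X)\le\sqrt r\,\|X-X^*\|_F,\qquad |(I-PP^T)u|^2\le2\gamma(uv^T). \tag{2}$$

The last inequality follows from $\gamma(uv^T)\ge1-|P^Tu|$. When $\|X^*\|_*<1$, we set $r=\min(D_1,D_2)$.

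## 3 Methodology

The usual analysis compares $U_t$ with $X^*$ and pays $\langle N,X^*-U_t\rangle$ for the noise. If $X^*$ has rank at least two, no rank-one matrix is close to it, so this payment can stay of order $s$ forever.

We compare $U_t$ with a competitor $\pi(N)$ that depends on the noise and equals $X^*$ only on average. Since the fresh noise is independent of the iterate, the competitor is as good as $X^*$ against the true gradient.

The updates average to $X_k$. If $X_k$ is within $\delta$ of $X^*$, we show that moving the updates by about $\sqrt\delta$ makes them average to $X^*$. With the moved updates as the competitor, the noise costs $s\sqrt\delta$. Balancing this against $\mu\delta^2$ gives a floor of order $s^{4/3}$.

The lower bounds show where this loss comes from. Noise tilts the singular vectors, the tilts cancel in the average, and the average has too small a nuclear norm. For isotropic noise in high dimension this is the only effect, so a larger radius undoes it.

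## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 The size of the floor

**Theorem 1 (The floor is $O(m^{-2/3})$).** Under Assumptions 1 and 2, for every $k\ge1$,

$$h_k\le\frac{32(L+\ell)n}{k+1}+40\Big(\frac{rs^4}{\mu}\Big)^{1/3}+\frac{32\ell^2}{\mu}.$$

Suppose also that $\|X^*\|_*=1$ and that strict complementarity holds:
$$\Gamma=\sigma_1(\nabla F(X^*))-\sigma_{r+1}(\nabla F(X^*))>0 .$$
Then the middle term can be replaced by $96(2/\mu+1/\Gamma)s^2/\lambda$.

Table 1 lists the resulting costs. The algorithm and its step sizes are the same in every row.

| | Floor | Batch size | # Lin. Opt. | # Sto. Grad. |
|---|---|---|---|---|
| Convex [Zhuo et al., 2019] | $m^{-1/2}$ | $\epsilon^{-2}$ | $n/\epsilon$ | $n\epsilon^{-3}$ |
| Quadratic growth | $m^{-2/3}$ | $\epsilon^{-3/2}$ | $n/\epsilon$ | $n\epsilon^{-5/2}$ |
| Also strict complementarity | $m^{-1}$ | $\epsilon^{-1}$ | $n/\epsilon$ | $n\epsilon^{-2}$ |

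*Table 1: Upper bounds for reaching error $\epsilon$, with problem constants suppressed.*

**Theorem 2 (The leading term is tight).** Let $r,m\ge1$, $\mu>0$ and $0<s\le2\mu/r$. There is a problem on $2r\times r$ matrices, with two quadratic summands and a rank-$r$ solution, that satisfies Assumptions 1 and 2 with $L=\mu$ and $\ell=0$, and for which every delay schedule gives

$$\liminf_{k\to\infty}h_k\ge\frac1{6000}\Big(\frac{rs^4}{\mu}\Big)^{1/3}.$$

The geometry of the ball is essential to Theorem 1. On general convex sets, even in the plane and with a strongly convex objective, no exponent above $1/2$ holds (Appendix B).

The exponent $2/3$ also appears in a standard application. By *Gaussian matrix sensing* we mean

$$f_i(X)=(\langle A_i,X\rangle-y_i)^2,\qquad y_i=\langle A_i,M\rangle+\omega\varepsilon_i,$$

where every sample is fresh, and $\varepsilon_i$ and the entries of $A_i$ are independent standard normals. Then $F(X)=\|X-M\|_F^2+\omega^2$. Zhuo et al. draw their dataset from this model with $\|M\|_*=\theta=1$.

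**Theorem 3 (The floor of matrix sensing).** Let $\|M\|_*=1$, $r=\operatorname{rank}M\le D_1-2$ and $X_0\ne M$.

(a) If $\omega>0$, there are $c,C>0$ depending only on $D_1,D_2,r,\omega$ such that, for every $m$,
$$c\,m^{-2/3}\le\liminf_k h_k\le\limsup_k h_k\le C\,m^{-2/3}.$$

(b) If $\omega=0$, then for every $m$ and every $k\ge1$,
$$h_k\ge\frac{(D_1-r-1)^2}{64\,r\,(m+D_1D_2+2)^2}.$$

Section 4.1 of Zhuo et al. argues that a constant batch retains the $O(1/k)$ rate for noiseless sensing, because the variance shrinks near the solution. Part (b) shows that this fails with fresh samples when the solution lies on the boundary. The linear optimization is scale invariant, and the gradient shrinks as fast as its noise.

### 4.2 The limit point in high dimension

Let $D_1=D_2=d$, and let $Z$ have i.i.d. $\mathcal N(0,1/d)$ entries. Put $\varphi(y)=2$ for $y\le1$ and $\varphi(y)=y+1/y$ for $y\ge1$, and define

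$$\epsilon_d(R)=\sup_{\|Y\|_F\le R}\big|\,\mathbb E\|Y+Z\|-\varphi(\|Y\|)\big| .$$

Lemma 4 shows that $\epsilon_d(R)\to0$ as $d\to\infty$ for every fixed $R$.

**Theorem 4 (Isotropic noise shrinks the ball).** Let $\Phi$ be $\beta$-smooth and $\kappa$-strongly convex on the ball of radius $\theta$, with $\|\nabla\Phi\|_F\le R$ there. Suppose that $g_t$ is a positive multiple of
$$\nabla\Phi(X_{t'})+Z_t+\Xi_t,$$
where $Z_t$ has the law of $Z$ given $X_{t'}$, and $\mathbb E\|\Xi_t\|\le e$. Let

$$X^\circ=\arg\min_{\|X\|_*\le\theta}\ \Phi(X)-2\sqrt{\theta(\theta-\|X\|_*)}.$$

Then

$$\frac\kappa2\,\mathbb E\|X_k-X^\circ\|_F^2\le\frac{16\beta\theta^2n}{k+1}+2\theta\big(\epsilon_d(R)+e\big).$$

The added term is increasing in $\|X\|_*$, so $X^\circ$ minimizes $\Phi$ exactly on the smaller ball of radius $\|X^\circ\|_*$.

For additive isotropic Gaussian noise, $\Phi$ is a multiple of $F$. In matrix sensing the noise depends on the iterate, and the right choice is $\Phi=\sqrt{mF/d}$. Let $M_\delta$ be $M$ with each singular value $\sigma_j=\sigma_j(M)$ replaced by $(\sigma_j-\delta)_+$.

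**Corollary 1 (Exact limit and critical batch size).** Consider Gaussian matrix sensing with $\omega>0$, any $M\neq0$, and $m=\alpha d$. Let $\delta$ be the unique solution in $(0,\sigma_1]$ of

$$\sum_j(\sigma_j-\delta)_+=\theta\left(1-\frac{\omega^2+\sum_j\min(\sigma_j,\delta)^2}{\alpha\delta^2}\right)_+ . \tag{3}$$

(a) For a constant $C$ depending only on $\alpha,\omega,\theta$ and an upper bound on $\|M\|_F$,
$$\mathbb E\|X_k-M_\delta\|_F^2\le C\big(n/k+\epsilon_d(\sqrt\alpha)+d^{-1/2}\big).$$

(b) Let $X^*$ solve (1) for a target radius $\theta_0\in(0,\|M\|_*)$, and put
$$m^*=d\,F(X^*)/\|M-X^*\|^2 .$$
If $m>m^*$, running the method with radius $\theta=\theta_0/(1-m^*/m)$ gives $M_\delta=X^*$. If $m<m^*$, then $\inf_{\theta>0}\|M_\delta-X^*\|_F>0$.

In (b), one final projection onto the target ball restores feasibility without increasing the distance to $X^*$.

Equation (3) also shows that the limit is $0$ exactly when $\alpha\le(\omega^2+\|M\|_F^2)/\|M\|^2$. At the other extreme, let $M$ have rank $r$ and $\|M\|_*=\theta$. For large $\alpha$, (3) becomes the cubic $\alpha r\delta^3=\theta(\omega^2+r\delta^2)$. As $\alpha\to\infty$,

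$$F(M_\delta)-F(M)=r\delta^2\sim\big(r\theta^2\omega^4/\alpha^2\big)^{1/3},$$

which is the law of Theorem 1 with its exact constant for this model.

## 5 Conclusion

Under quadratic growth, a constant batch size costs SFW and SFW-asyn $\Theta(m^{-2/3})$ in the worst case on the nuclear-norm ball, for any bounded delay. For isotropic noise in high dimension, the whole cost is a loss of radius, which can be corrected above a critical batch size. The correction requires the scalar $m^*$, and we show that its residual vanishes with $d$ without giving a rate. Estimating $m^*$ during the run and correcting anisotropic noise remain open.

## Appendix A. The Upper Bound

Let $W_t=t(t+1)/2$. For fixed $k\ge1$, put $w_t=t/W_k$ for $1\le t\le k$. Then

$$W_tX_t=W_{t-1}X_{t-1}+tU_t,\qquad X_k=\sum_tw_tU_t,\qquad\sum_t\frac{w_t}{t+1}\le\frac2{k+1}.$$

Since $W_t-W_{t'}\le nt$, we also have

$$\|X_t-X_{t'}\|_F\le2\theta(1-W_{t'}/W_t)\le4\theta n/(t+1). \tag{4}$$

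### A.1 Comparison inequalities

The first lemma is the standard be-the-leader argument with a delay.

**Lemma 1.** Let $V$ be convex and $\beta$-smooth on the ball of radius $\theta$. For every feasible $Y$,

$$V(X_k)-V(Y)\le\sum_tw_t\langle\nabla V(X_{t'}),U_t-Y\rangle+\frac{16\beta\theta^2n}{k+1}.$$

*Proof.* We have $W_{t-1}(X_t-X_{t-1})=t(U_t-X_t)$. Using convexity twice,

$$\begin{aligned}W_tV(X_t)-W_{t-1}V(X_{t-1})&\le tV(X_t)+t\langle\nabla V(X_t),U_t-X_t\rangle\\&\le tV(Y)+t\langle\nabla V(X_t),U_t-Y\rangle .\end{aligned}$$

By (4), replacing $\nabla V(X_t)$ with $\nabla V(X_{t'})$ changes the last inner product by at most $8\beta\theta^2n/(t+1)$. Sum over $t$ and divide by $W_k$. ∎

Let $N_t$ be the noise $N(X^*)$ of the $t$-th batch. Let $J$ be independent of everything else, with $\mathbb P(J=t)=w_t$. Then $N_J$ has the same law as each $N_t$, and $\mathbb EU_J=\mathbb EX_k$.

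**Lemma 2.** Let $\pi$ be a measurable map from matrices to the unit ball, and let $Y=\mathbb E\pi(N_J)$. Then

$$\mathbb EF(X_k)-F(Y)\le\mathbb E\langle N_J,\pi(N_J)-U_J\rangle+2\ell\sum_tw_t\,\mathbb E\|X_t-X^*\|_F+\frac{16(L+\ell)n}{k+1}.$$

*Proof.* Write $g_t=\nabla F(X_{t'})+N_t+\Xi_t$. The batch is independent of $X_{t'}$, so Assumption 2 and (4) give

$$\mathbb E\|\Xi_t\|\le\ell\,\mathbb E\|X_t-X^*\|_F+4\ell n/(t+1).$$

By the same independence, and because $\langle g_t,U_t-\pi(N_t)\rangle\le0$,

$$\begin{aligned}\mathbb E\langle\nabla F(X_{t'}),U_t-Y\rangle&=\mathbb E\langle\nabla F(X_{t'}),U_t-\pi(N_t)\rangle\\&\le\mathbb E\langle N_t,\pi(N_t)-U_t\rangle+2\,\mathbb E\|\Xi_t\| .\end{aligned}$$

Apply Lemma 1 with $V=F$. ∎

### A.2 Moving a distribution of rank-one matrices

**Lemma 3.** Let $U=uv^T$ for random unit vectors $u,v$, let $X=\mathbb EU$, and let $\|X^*\|_*\le1$. On an extension of the probability space there is a random $U'$ with $\|U'\|_*\le1$, $\mathbb EU'=X^*$ and

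$$\mathbb E\|U'-U\|_*^2\le32\,\|X-X^*\|_* . \tag{5}$$

If $\|X^*\|_*=1$, the same $U'$ satisfies

$$\mathbb E\|U'-U\|_*^2\le\frac{48}{\lambda}\big(\|X-X^*\|_F^2+\gamma(X)\big). \tag{6}$$

*Proof.* Put $\delta=\|X-X^*\|_*$, and assume first that $\|X^*\|_*=1$. Pad the matrices with zeros to make them square, and rotate on both sides so that $X^*\succeq0$ and $\operatorname{tr}X^*=1$. Undoing this at the end does not increase nuclear norms.

*Step 1: symmetrize.* Let $a=(u+v)/2$, $b=(u-v)/2$, $A=\mathbb Eaa^T$ and $B=\mathbb Ebb^T$. Then $(X+X^T)/2=A-B$ and $\operatorname{tr}A+\operatorname{tr}B=1$. Hence

$$2\operatorname{tr}B=\operatorname{tr}(X^*-X)\le\delta,\qquad\|A-X^*\|_*\le\delta+\operatorname{tr}B\le3\delta/2 .$$

*Step 2: match second moments.* We use the square-root coupling familiar from the Bures metric. Let $\xi$ be $(A^\dagger)^{1/2}a$ plus an independent standard Gaussian vector in $\ker A$. Then $\mathbb E\xi\xi^T=I$ and $a=A^{1/2}\xi$. The vector $z=(X^*)^{1/2}\xi$ satisfies

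$$\mathbb Ezz^T=X^*,\qquad\mathbb E|z-a|^2=\|A^{1/2}-(X^*)^{1/2}\|_F^2=:\mathcal D .$$

*Step 3: restore feasibility.* Let $\hat z=z/\max(1,|z|)$. The matrix $X^*-\mathbb E\hat z\hat z^T$ is positive semidefinite, with trace $q=\mathbb E(1-|\hat z|^2)$. Let $S$ be this matrix divided by $q$, or $S=0$ if $q=0$. Define

$$U'=\hat z\hat z^T+(1-|\hat z|^2)S .$$

Then $\|U'\|_*\le1$ and $\mathbb EU'=X^*$. Projection onto the Euclidean unit ball is nonexpansive, so

$$1-|\hat z|^2\le\|\hat z\hat z^T-uv^T\|_*\le|z-u|+|z-v| .$$

Therefore $\|U'-U\|_*^2\le8(|z-u|^2+|z-v|^2)=16(|z-a|^2+|b|^2)$, and

$$\mathbb E\|U'-U\|_*^2\le16(\mathcal D+\operatorname{tr}B). \tag{7}$$

The inequality of Powers and Størmer [1970] states that $\|A^{1/2}-C^{1/2}\|_F^2\le\|A-C\|_*$ for $A,C\succeq0$. It gives $\mathcal D\le3\delta/2$, which proves (5).

For (6), let $(a_i,p_i)$ and $(\lambda_j,e_j)$ be the eigenpairs of $A$ and $X^*$, and let $\Pi$ project onto the range of $X^*$. Separating the terms with $\lambda_j\ge\lambda$ from those with $\lambda_j=0$,

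$$\mathcal D=\sum_{i,j}\langle p_i,e_j\rangle^2\big(\sqrt{a_i}-\sqrt{\lambda_j}\big)^2\le\frac{\|A-X^*\|_F^2}\lambda+\operatorname{tr}((I-\Pi)A).$$

Moreover,

$$\operatorname{tr}((I-\Pi)A)+\operatorname{tr}B=1-\operatorname{tr}(\Pi A)\le\gamma(X).$$

In particular $(\operatorname{tr}B)^2\le\operatorname{tr}B\le\gamma(X)$, so $\|A-X^*\|_F^2\le2\|X-X^*\|_F^2+2\gamma(X)$. Substituting in (7) and using $\lambda\le1$ proves (6).

Finally, let $\|X^*\|_*<1$. If $X=X^*$, take $U'=U$. Otherwise write $X^*=(1-p)X+pX''$ with $\|X''\|_*=1$ and $p\in(0,1)$. Construct $U''$ for the target $X''$, and set $U'=(1-p)U+pU''$. The cost is at most $p^2\cdot32\delta/p\le32\delta$. ∎

### A.3 Proof of Theorem 1

Let $\Delta=\mathbb EX_k-X^*$. We first recall the standard bound $\|\Delta\|_*\le\sqrt{8r}\,\|\Delta\|_F$ [Recht et al., 2010]. It is immediate when $r=\min(D_1,D_2)$. Otherwise put $\Delta_\perp=(I-PP^T)\Delta(I-QQ^T)$. Then

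$$1\ge\|X^*+\Delta\|_*\ge1+\|\Delta_\perp\|_*-\|\Delta-\Delta_\perp\|_* .$$

So $\|\Delta\|_*\le2\|\Delta-\Delta_\perp\|_*$, and the bound follows because $\Delta-\Delta_\perp$ has rank at most $2r$. Quadratic growth and Jensen's inequality now give $\|\Delta\|_*\le4\sqrt{rh_k/\mu}$.

Apply Lemma 3 to $U_J$, and define $\pi$ by $\pi(N_J)=\mathbb E[U'\mid N_J]$. Then $\mathbb E\pi(N_J)=X^*$. By Cauchy-Schwarz, (5) and Young's inequality,

$$\begin{aligned}\mathbb E\langle N_J,\pi(N_J)-U_J\rangle&=\mathbb E\langle N_J,U'-U_J\rangle\\&\le\sqrt{128}\,s\,(rh_k/\mu)^{1/4}\le\frac{h_k}4+b_0,\end{aligned} \tag{8}$$

where $b_0=20(rs^4/\mu)^{1/3}$. Also,

$$2\ell\,\mathbb E\|X_t-X^*\|_F\le2\ell\sqrt{2h_t/\mu}\le h_t/8+16\ell^2/\mu .$$

With $a=16(L+\ell)n$ and $b=b_0+16\ell^2/\mu$, Lemma 2 yields

$$\frac34h_k\le\frac a{k+1}+b+\frac18\sum_tw_th_t .$$

Put $x_t=h_t-2a/(t+1)-2b$. The last display implies $\frac34x_k\le\frac18\sum_{t\le k}w_tx_t$. By induction $x_k\le0$ for all $k$, which is the first claim.

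Now assume strict complementarity. By optimality, $-\nabla F(X^*)=\sigma_1PQ^T+T$, where $P^TT=0$, $TQ=0$ and $\|T\|=\sigma_{r+1}$. Here the singular values are those of $\nabla F(X^*)$. The matrix $\sigma_{r+1}PQ^T+T$ has norm $\sigma_{r+1}$, so for feasible $X$,

$$F(X)-F^*\ge\langle\nabla F(X^*),X-X^*\rangle\ge\Gamma\gamma(X).$$

Thus (6) gives $\mathbb E\|U'-U_J\|_*^2\le Kh_k$ with $K=48(2/\mu+1/\Gamma)/\lambda$. The left side of (8) is then at most $s\sqrt{Kh_k}\le h_k/4+Ks^2$. Repeat the argument with $b_0=Ks^2$. ∎

## Appendix B. The Lower Bounds

### B.1 Proof of Theorem 2

Let

$$X^*=\frac1r\begin{pmatrix}I_r\\0\end{pmatrix},\qquad T=\begin{pmatrix}0\\I_r\end{pmatrix},\qquad f_\pm(X)=\frac\mu2\|X-X^*\|_F^2\pm s\sqrt m\,\langle T,X\rangle .$$

The noise is $\zeta T$, where $\zeta$ is symmetric, $\mathbb E\zeta^2=s^2$ and $\mathbb E\zeta^4\le3s^4$. Hölder's inequality gives $\mathbb E|\zeta|\ge s/\sqrt3\ge s/2$.

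Put $x=(rs/(2\mu))^{1/3}\le1$, and take the feasible competitor

$$\pi(\zeta T)=\sqrt{1-x^2}\,X^*-\operatorname{sgn}(\zeta)\,xT/r,\qquad\operatorname{sgn}0=0 .$$

Its mean $Y$ satisfies $F(Y)-F^*\le\mu x^4/(2r)=sx/4$, and $\mathbb E\langle N_J,\pi(N_J)\rangle\le-sx/2$. By (2),

$$-\mathbb E\langle N_J,U_J\rangle\le s\sqrt{2\gamma(\mathbb EX_k)}\le s\,(8rh_k/\mu)^{1/4}.$$

Lemma 2 now gives

$$0\le h_k\le-sx/4+s\,(8rh_k/\mu)^{1/4}+o(1).$$

Hence $\liminf h_k\ge\mu x^4/(2048r)\ge(rs^4/\mu)^{1/3}/6000$. ∎

**Other convex sets.** Lemma 2 holds on any compact convex set, with constants depending on its diameter. Take $\{(x,y):|x|^p\le y\le1\}$ with $p\ge2$, the objective $F=(x^2+y^2)/2$, and noise $(\zeta,0)$ with $s\le2$. Use the competitor $(-a\operatorname{sgn}\zeta,\,a^p)$, where $a^{2p-1}=s/2$. Hölder's inequality gives $-\mathbb E\langle N_J,U_J\rangle\le s(2h_k)^{1/(2p)}$, so

$$0\le-sa/4+s(2h_k)^{1/(2p)}+o(1).$$

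The floor is therefore at least $c_p\,s^{2p/(2p-1)}$. This is of order $m^{-p/(2p-1)}$, and the exponent tends to $1/2$ as $p\to\infty$.

### B.2 Proof of Theorem 3

Let $\nu=D_1-r-1$ and $K=D_1D_2+2$. Fix the point $X$ at which a gradient is computed. Put $\Delta=M-X$ and $\rho^2=\|\Delta\|_F^2+\omega^2$, and assume $\rho>0$. The negative mini-batch gradient is

$$H=\frac2m\sum_iz_iA_i,\qquad z_i=\langle A_i,\Delta\rangle+\omega\varepsilon_i .$$

Since $\mathbb E z_i^2\|A_i\|_F^2=D_1D_2\rho^2+2\|\Delta\|_F^2$, we have

$$\mathbb E\|H\|^2\le4\|\Delta\|_F^2+4K\rho^2/m . \tag{9}$$

Write $H_0=PP^TH$ and $H_1=H-H_0$. Let $(u,v)$ be the top singular pair of $H$, and let $v_0$ be a top right singular vector of $H_0$. From $|Hv|\ge|Hv_0|$ and $|H_0v|\le|H_0v_0|$ we get $|H_1v|\ge|H_1v_0|$. By (2),

$$|H_1v_0|\le|H_1v|=\|H\|\,|(I-PP^T)u|\le\|H\|\sqrt{2\gamma(uv^T)} . \tag{10}$$

Condition on $PP^TA_i$, $\langle A_i,(I-PP^T)\Delta\rangle$ and $\varepsilon_i$ for all $i$. This fixes $z$ and $v_0$. Let $\mathcal E$ be the space of vectors orthogonal to the columns of $P$ and to $\Delta v_0$. It has dimension at least $\nu$.

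For $a\in\mathcal E$, the matrix $av_0^T$ is orthogonal to every direction on which we conditioned. The projections of the $A_iv_0$ onto $\mathcal E$ are therefore independent standard Gaussians. A standard Gaussian vector in $\mathbb R^j$ has mean length at least $\sqrt{2j/\pi}$, so

$$\mathbb E|H_1v_0|\ge\frac2m\,\mathbb E|z|\,\sqrt{2\nu/\pi}\ge\rho\sqrt{\nu/m}.$$

Combining this with (9), (10) and Cauchy-Schwarz,

$$\mathbb E\gamma(uv^T)\ge\frac{\nu}{8\big(m\|\Delta\|_F^2/\rho^2+K\big)} . \tag{11}$$

By (2) we also have

$$h_k\ge\frac1r\Big(\sum_tw_t\,\mathbb E\gamma(U_t)\Big)^2 . \tag{12}$$

*(a)* Assumptions 1 and 2 hold with $L=\mu=2$, $s^2=4K\omega^2/m$ and $\ell^2=4K/m$. Theorem 1 gives $\limsup h_k\le Cm^{-2/3}$. By (11), $\rho\ge\omega$ and Jensen's inequality,

$$\mathbb E\gamma(U_t)\ge\frac\nu{8(mh_{t'}/\omega^2+K)} .$$

Hence $\liminf_t\mathbb E\gamma(U_t)\ge c'm^{-1/3}$, and (12) gives the lower bound.

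*(b)* Since $X_0\ne M$, the left side of (10) is almost surely positive at the first update. Thus $\gamma(X_t)\ge\gamma(U_1)/W_t>0$, and almost surely no iterate equals $M$. So (11) applies at every update with $\|\Delta\|_F=\rho$. Substitute it in (12). ∎

## Appendix C. The Limit Point

We use the following special case of the results of Benaych-Georges and Nadakuditi [2012]. For fixed $y_1\ge\dots\ge y_q\ge0$,

$$\|\operatorname{diag}(y_1,\dots,y_q,0,\dots,0)+Z\|\to\varphi(y_1)$$

in probability as $d\to\infty$.

**Lemma 4.** For fixed $R$, $\epsilon_d(R)\to0$.

*Proof.* Fix $\eta>0$. Deleting the singular values of $Y$ below $\eta$ changes each of $\mathbb E\|Y+Z\|$ and $\varphi(\|Y\|)$ by at most $\eta$. It leaves rank at most $q=\lceil R^2/\eta^2\rceil$.

By orthogonal invariance, $\mathbb E\|Y+Z\|$ is then a function of $(y_1,\dots,y_q)\in[0,R]^q$, and it is 1-Lipschitz in the maximum norm. It converges pointwise to $\varphi(\max_j y_j)$, by the cited result and the Gaussian Poincaré bound $\operatorname{Var}\|Y+Z\|\le1/d$. Equicontinuity makes the convergence uniform. Hence $\limsup_d\epsilon_d(R)\le2\eta$. ∎

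### C.1 Proof of Theorem 4

The function $t\mapsto-2\sqrt{\theta(\theta-t)}$ is convex and increasing, with infinite slope at $\theta$. So $x=\|X^\circ\|_*/\theta<1$, and $X^\circ$ is characterized by

$$Y^\circ:=-\nabla\Phi(X^\circ)\in(1-x)^{-1/2}\,\partial\|X^\circ\|_* . \tag{13}$$

For all $y\ge0$ we have $\varphi(y)\ge xy+2\sqrt{1-x}$. Equality holds at $y=(1-x)^{-1/2}$, and for all $y\le1$ if $x=0$. Thus

$$\varphi(\|Y\|)\ge\langle Y,X^\circ\rangle/\theta+2\sqrt{1-x}$$

for every $Y$, with equality at $Y^\circ$ by (13). Subtracting,

$$\theta\varphi(\|Y\|)-\theta\varphi(\|Y^\circ\|)\ge\langle Y-Y^\circ,X^\circ\rangle . \tag{14}$$

Let $Y_t=-\nabla\Phi(X_{t'})$. The update $U_t$ maximizes $\langle Y_t-Z_t-\Xi_t,\cdot\rangle$ over the ball, so

$$\langle Y_t-Z_t,U_t\rangle\ge\theta\|Y_t-Z_t\|-2\theta\|\Xi_t\|,\qquad\langle Y^\circ-Z_t,U_t\rangle\le\theta\|Y^\circ-Z_t\| .$$

Subtract these inequalities and take expectations. The definition of $\epsilon_d(R)$ and (14) give

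$$\mathbb E\langle Y^\circ-Y_t,U_t-X^\circ\rangle\le2\theta\big(\epsilon_d(R)+e\big).$$

Finally, apply Lemma 1 at the point $X^\circ$ to $V(X)=\Phi(X)+\langle Y^\circ,X\rangle$. This function satisfies $\nabla V(X_{t'})=Y^\circ-Y_t$ and $V(X)-V(X^\circ)\ge\frac\kappa2\|X-X^\circ\|_F^2$. ∎

### C.2 Proof of Corollary 1

Put $\rho_\delta^2=F(M_\delta)=\omega^2+\sum_j\min(\sigma_j,\delta)^2$. The ratio $\rho_\delta^2/\delta^2$ is continuous and strictly decreasing, and tends to infinity as $\delta\to0$. So the right side of (3) is continuous, nondecreasing, and zero near $0$. The left side decreases strictly from $\|M\|_*$ to $0$. Hence (3) has exactly one solution in $(0,\sigma_1]$.

*(a)* Fix $X$, and define $\Delta,\rho,z$ as in Appendix B.2. The vectors $\bar A_i=(A_i,\varepsilon_i)$ are standard Gaussian, and $z_i=\rho\langle\bar A_i,\bar e\rangle$ for the unit vector $\bar e=(\Delta,\omega)/\rho$. Therefore

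$$\frac1{|z|}\sum_iz_i\bar A_i=\chi\bar e+G_\perp,$$

where $\chi=|z|/\rho$ has the chi distribution with $m$ degrees of freedom, and $G_\perp$ is an independent standard Gaussian vector in $\bar e^\perp$.

Take an independent standard normal $\xi$, so that $G_\perp+\xi\bar e$ is standard Gaussian. Call its matrix part $-\sqrt d\,Z$. With $\Phi=\sqrt{\alpha F}$, the mini-batch gradient is then a positive multiple of

$$\nabla\Phi(X)+Z+\Xi,\qquad\Xi=-\frac{\chi-\sqrt m-\xi}{\sqrt d}\cdot\frac\Delta\rho .$$

Since $\mathbb E(\chi-\sqrt m)^2\le\mathbb E(\chi^2-m)^2/m=2$, we have $\mathbb E\|\Xi\|\le\sqrt{3/d}$.

The Hessian of $\sqrt F$ is $(I-\Delta\otimes\Delta/\rho^2)/\rho$. So Theorem 4 applies with

$$R=\sqrt\alpha,\qquad\beta=\frac{\sqrt\alpha}\omega,\qquad\kappa=\frac{\sqrt\alpha\,\omega^2}{\big(\omega^2+(\theta+\|M\|_F)^2\big)^{3/2}} .$$

It remains to check (13) at $M_\delta$. We have

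$$-\nabla\Phi(M_\delta)=\frac{\sqrt\alpha\,\delta}{\rho_\delta}\cdot\frac{M-M_\delta}\delta,\qquad\frac{M-M_\delta}\delta\in\partial\|M_\delta\|_* .$$

If $\delta<\sigma_1$, equation (3) says that $\sqrt\alpha\,\delta/\rho_\delta=(1-\|M_\delta\|_*/\theta)^{-1/2}$. If $\delta=\sigma_1$, then $M_\delta=0$ and (3) says that $\sqrt\alpha\,\delta/\rho_\delta\le1$. In both cases (13) holds, so $X^\circ=M_\delta$.

*(b)* The point $X^*$ is the projection of $M$ onto the ball of radius $\theta_0$. Thus $X^*=M_{\delta^*}$ with $\delta^*=\|M-X^*\|\in(0,\sigma_1)$, and $\rho_{\delta^*}^2/(\alpha\delta^{*2})=m^*/m$.

If $m>m^*$, then $\delta^*$ solves (3) for the stated radius.

If $m<m^*$, continuity gives $\delta_0\in(\delta^*,\sigma_1)$ with $\rho_\delta^2>\alpha\delta^2$ on $(0,\delta_0]$. On this interval the right side of (3) vanishes for every $\theta$, while the left side is positive. Hence $\delta>\delta_0$ and $\|M_\delta-X^*\|_F\ge\delta_0-\delta^*$ for every $\theta$. ∎
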